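# Adversarial Collective Classification with a Hard Budget

Claude

*Autonomous unpublished manuscript*

# *Abstract*

A collective classifier should remain accurate when an adversary edits the attributes it sees. Torkamani and Lowd proposed a convex program for training two-class associative Markov networks against $D$ attribute flips. Their main theorem states that its inner relaxation is integral, which would make the learned weights optimal. We show that this theorem is false and that finding optimal weights is NP-hard. We then give a deterministic polynomial-time learner with a guarantee on every graph. It certifies its loss against all attacks of at most $D$ flips. Its objective is within a factor of two of the optimum against an adversary that has the same budget and may also weaken link couplings by a factor $O(\log(D+1))$. Neither factor depends on the size of the network. Under complexity assumptions, the logarithm cannot be replaced by a constant, and the factor two is optimal for evaluating the robust loss.

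# Chapter 1. Introduction

Links can protect a classifier from manipulation. An adversary may be able to disguise a few web pages, but it is much harder to disguise a whole community. A learner can exploit this only if it distinguishes the groups of objects that the adversary can afford to attack from those it cannot.

Without an adversary, Taskar et al. [1] showed that optimal max-margin weights for a two-class associative Markov network (AMN) can be found in polynomial time. Torkamani and Lowd [2, 3] added an adversary that flips at most $D$ binary attributes. Their method, Convex Adversarial Collective Classification (CACC), relaxes the adversary's problem to a linear program. Theorem 1 of [2] asserts that this program has an integral optimum.

That assertion fails because the relaxation enforces the budget only on average. An attack that is twice too expensive can be played with probability one half. As a result, CACC can give zero weight to links that would have prevented every error.

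In this paper, we replace the integrality claim with a guarantee for a hard budget. Some approximation is unavoidable, since exact learning is NP-hard. We compare our learner with the best weights against an adversary that can also weaken links, and we show that weakening by a factor logarithmic in $D$ suffices. When no training link joins different classes, this gives an $O(\log^2(D+1))$-approximation to the original objective. To our knowledge, these are the first valid approximation guarantees for this problem on general graphs.

Chapter 2 reviews the model and earlier work and gives the counterexamples. Chapter 3 presents the algorithmic results, and Chapter 4 the lower bounds. Appendix A contains the full proofs.

# Chapter 2. Background

## 2.1 Max-margin relational learning

The training data consist of a simple graph $(V,E)$ on $N$ nodes, attributes $\hat{\mathbf x}\in\{0,1\}^{N\times M}$, and labels $\hat{\mathbf y}\in\{1,2\}^V$. Given weights $\mathbf w=(w_j^k,w_e^k)\ge0$, an AMN predicts a labeling that maximizes

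$$h(\mathbf w,\mathbf x,\mathbf y)=\sum_{i,j}w_j^{y_i}x_{ij}+\sum_{\{i,i'\}\in E}w_e^{y_i}\,\mathbf 1[y_i=y_{i'}].$$

Let $u=(w_e^1+w_e^2)/2$. The score of a link can be written as

$$\tfrac12\big(w_e^{y_i}+w_e^{y_{i'}}\big)-u\,\mathbf 1[y_i\ne y_{i'}].\tag{2.1}$$

We call $u$ the *coupling*. Since $u\ge0$, prediction is a minimum cut problem. With $\Delta$ denoting Hamming distance, the margin violation of a labeling is

$$\ell(\mathbf w;\mathbf x,\mathbf y)=h(\mathbf w,\mathbf x,\mathbf y)-h(\mathbf w,\mathbf x,\hat{\mathbf y})+\Delta(\mathbf y,\hat{\mathbf y}).$$

All numerical inputs are rational and written in binary.

## 2.2 Adversarial machine learning

Globerson and Roweis [4] trained classifiers for independent instances against worst-case feature deletion. The collective problem of [2, 3] fixes an integer budget $1\le D\le NM$ and minimizes, over $\mathbf w\ge0$,

$$J(\mathbf w)=\tfrac12\|\mathbf w\|^2+C\,F(\mathbf w),\qquad F(\mathbf w)=\max_{\mathbf y}\ \max_{\mathbf x\text{ binary},\ \Delta(\mathbf x,\hat{\mathbf x})\le D}\ell(\mathbf w;\mathbf x,\mathbf y),$$

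where $C>0$. The *robust loss* $F$ bounds the number of nodes that any legal attack can cause to be mislabeled.

CACC replaces $F$ by the value $L(\mathbf w)$ of the following linear program. It is Eq. 3.2 of [2], written with label indicators and with its constant terms restored:

$$\begin{aligned}\max\quad&\sum_{i,j,k}w_j^k(z_{ij}^k-\hat y_i^kx_{ij})+\sum_{\{i,i'\}\in E,\,k}w_e^k(y_{ii'}^k-\hat y_i^k\hat y_{i'}^k)+N-\sum_{i,k}y_i^k\hat y_i^k\\ \text{s.t.}\quad&\sum_ky_i^k=1,\quad y_{ii'}^k\le\min(y_i^k,y_{i'}^k),\quad z_{ij}^k\le\min(x_{ij},y_i^k),\quad\sum_{i,j}|x_{ij}-\hat x_{ij}|\le D,\end{aligned}$$

with all variables in $[0,1]$.

**A counterexample.** Take one node of class 1 with $\hat{\mathbf x}=(1,0)$. Let $D=1$ and $w_1^1=w_2^2=3$, with all other weights zero. The correct label has violation $0$. The wrong label has violation $1-3x_1+3x_2$, so $F=1$. Setting every variable to $1/2$ is feasible and has value $2$. Hence no optimum is integral.

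The argument in [2] moves the budget into the objective with a Lagrange multiplier. Each penalized problem does have an integral maximizer. However, the constrained optimum may be a mixture of two maximizers, one under budget and one over. This also affects the weights that CACC learns.

*Proposition* 1. For every $N$ divisible by 8 there is an instance with $M=2$ on which, for every $C$, CACC learns zero link weights and has $F\ge N/8$. On the same instance, other weights have $F=0$ and $J\le5$.

The closest later work is by Zhou and Vorobeychik [5], who study attacks on links. For link deletions and $K$ classes, they state an additive error bound of $\frac{K+3}{K+4}C|E|$ times the largest optimal link weight. They do not treat the attribute budget.

## 2.3 Cuts with size constraints

Räcke's tree decompositions [6] handle exact size constraints with an $O(\log N)$ loss in the cut. Using them directly would give our results with $\log N$ in place of $\log(D+1)$. For small-set expansion, losses logarithmic in the size of the set, or in its number of terminals, are known when the size bound may be exceeded by a constant factor [7, 8]. We need to meet the budget exactly. We must also handle node scores of both signs on arbitrarily many nodes that use no budget.

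Our tree construction combines Räcke's duality between cuts and distances with random-order partitions [9, 10], their terminal versions [11], and spreading constraints [12, 13]. We remove the nodes that use no budget by combining Edmonds' greedy construction [14] with a splicing argument.

# Chapter 3. Learning with a Hard Budget

Let $E_=$ be the set of links whose ends have the same true class, and let $E_\times=E\setminus E_=$. We identify a labeling with its set $S$ of mislabeled nodes. We identify an attack with its set $P$ of flipped pairs $(i,j)$, where $|P|\le D$. Let $\delta(S)$ count the links of $E_=$ with exactly one end in $S$.

For $\alpha\ge1$, consider an adversary that may also multiply the coupling in (2.1) by a factor in $[1/\alpha,1]$, chosen separately for each link. This is the type of perturbation used in Bilu–Linial stability [15]. Its best choice is $1/\alpha$ on $E_=$ and $1$ on $E_\times$. The robust loss against it is therefore

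$$F_\alpha(\mathbf w)=\max_{S,P}\ell_\alpha(\mathbf w;S,P),\qquad\ell_\alpha=\ell+(1-1/\alpha)\,u\,\delta(S).$$

In particular, $F_1=F$. With $H_n$ denoting the $n$th harmonic number, put

$$\beta=\lceil168H_{2D}\rceil+192,\qquad\alpha_D=2\beta+1=O(\log(D+1)),$$

$$G(\mathbf w)=\min\big\{2F_{\alpha_D}(\mathbf w),\ F_{\alpha_D}(\mathbf w)+2u|E_\times|\big\}.$$

*Theorem* 1. There are deterministic algorithms with the following guarantees on every two-class instance.

(a) Given $\mathbf w\ge0$, the first computes in polynomial time a number $U$ with
$$F(\mathbf w)\le U\le G(\mathbf w).$$
It also finds an integral labeling and an attack of at most $D$ flips with $\ell_{\alpha_D}\ge U/2$.

(b) Given $C>0$ and $0<\varepsilon\le1$, the second computes $\mathbf w\ge0$ and $\xi\ge F(\mathbf w)$ with
$$\tfrac12\|\mathbf w\|^2+C\xi\ \le\ \min_{\mathbf w'\ge0}\Big(\tfrac12\|\mathbf w'\|^2+C\,G(\mathbf w')\Big)+\varepsilon.$$
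Its running time is polynomial in the input size and $\log(1/\varepsilon)$.

*Proof Sketch.* We guess the least valuable flip that the adversary uses. The problem becomes a cut problem with signed node scores, in which only some nodes, the terminals, use budget. We optimize over the other nodes using a weakened coupling. The resulting function of the terminals is affine up to an error bounded by a cut. We then construct polynomially many trees such that each cut containing at most $D$ terminals is approximated within $\beta$ by one of them. Dynamic programming on these trees enforces the budget exactly. Finally, each solution supplies a cutting plane for learning. The complete proof is in Appendix A. □

For example, suppose that some $\mathbf w'$ has $F_{\alpha_D}(\mathbf w')=0$, and take $C>\frac12\|\mathbf w'\|^2+\varepsilon$. Then $\xi<1$, which certifies that no attack of $D$ flips causes even one training error.

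We can also state a guarantee using only the original adversary.

*Corollary* 1. For every $\mathbf w'\ge0$ with coupling $u'$, the learned weights satisfy
$$J(\mathbf w)\le\tfrac12\alpha_D^2\|\mathbf w'\|^2+C\big(F(\mathbf w')+3\alpha_Du'|E_\times|\big)+\varepsilon.$$
In particular, $J(\mathbf w)\le\alpha_D^2\min J+\varepsilon$ when $E_\times=\emptyset$.

*Proof.* Obtain $\mathbf w''$ by adding $(\alpha_D-1)u'$ to both link weights of $\mathbf w'$. Its coupling is $\alpha_Du'$. Since $\sqrt2u'\le\|\mathbf w'\|$, its norm is at most $\alpha_D\|\mathbf w'\|$. Each link of $E_=$ contributes equally to $\ell_{\alpha_D}(\mathbf w'';\cdot)$ and $\ell(\mathbf w';\cdot)$. Each link of $E_\times$ contributes at most $(\alpha_D-1)u'$ more to the former. Thus $G(\mathbf w'')\le F(\mathbf w')+3\alpha_Du'|E_\times|$, and Theorem 1(b) applies. □

Since $L\ge F$, one can also run CACC and keep the smaller certified objective. The combined bound is then never worse than that of CACC.

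# Chapter 4. Lower Bounds and Conclusion

## 4.1 Lower bounds

An *$(\alpha,\rho)$-evaluator* is a polynomial-time algorithm that, given $\mathbf w$, returns $U$ with $F(\mathbf w)\le U\le\rho F_\alpha(\mathbf w)$. An *$(\alpha,\rho)$-learner* returns, in polynomial time, $\mathbf w\ge0$ and $\xi\ge F(\mathbf w)$ with

$$\tfrac12\|\mathbf w\|^2+C\xi\le\rho\min_{\mathbf w'\ge0}\big(\tfrac12\|\mathbf w'\|^2+CF_\alpha(\mathbf w')\big)+1.$$

Theorem 1 provides both with $(\alpha,\rho)=(\alpha_D,2)$.

Our lower bounds use three external results.

- **(H1)** Computing the edge expansion $\min_{0<|S|\le n/2}\mathrm{cut}(S)/|S|$ of an $n$-vertex graph is NP-hard [16].
- **(H2)** For graphs with nonnegative rational capacities, approximating the uniform sparsest cut value $\min_{0<|S|<n}\mathrm{cut}(S)/(|S|(n-|S|))$ within any constant is NP-hard. This is the main theorem of the recent preprint [17].
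- **(H3)** Fix $\gamma>0$. The input is $\theta>0$ and a bipartite graph with sides $A,B$. In the *yes* case, some subset of $A$ of size at least $\theta|A|$ has at most $\gamma|B|$ neighbors. In the *no* case, every subset of $A$ of size at least $\gamma\theta|A|$ has at least $(1-\gamma)|B|$ neighbors. No polynomial-time algorithm distinguishes these cases unless $\mathrm{NP}\subseteq\bigcap_{\epsilon>0}\mathrm{DTIME}(2^{n^\epsilon})$ [18].

*Theorem* 2.

(a) Finding a minimizer of $J$ is NP-hard, even when $M=2$ and $E_\times=\emptyset$.

(b) Each of the following would give a constant-factor approximation of the uniform sparsest cut value, and hence $\mathrm P=\mathrm{NP}$ by (H2):

- a polynomial-time algorithm that minimizes $J$ within a constant factor on the instances in (a);
- an $(\alpha,2^N)$-evaluator or an $(\alpha,2^N)$-learner, for any constant $\alpha$.

(c) Let $\rho<2$ be a constant. There is no $(\alpha,\rho)$-evaluator for any $\alpha$, even one that grows with the input, unless $\mathrm{NP}\subseteq\bigcap_{\epsilon>0}\mathrm{DTIME}(2^{n^\epsilon})$.

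Part (b) explains why Theorem 1 compares with a stronger adversary. On general graphs, a learner that certifies its loss cannot even come within a factor $2^N$ of $\min J$.

## 4.2 Conclusion

The exactness claimed for CACC does not hold, and no efficient learner can achieve it unless $\mathrm P=\mathrm{NP}$. A hard budget can nevertheless be enforced on every graph, at a cost of two in the loss and $O(\log(D+1))$ in the coupling.

Several gaps remain. Our lower bound on $\alpha$ rules out constants but does not match the logarithm. The factor two is shown to be optimal for evaluators, but not for learners. The algorithms use the ellipsoid method and have large constants, so we make no claim about their practical speed. We have not treated more than two classes or attacks that change the graph.

# Appendix A. Proofs of theorems

## A.1 Removing the non-terminals

Fix a set $R\subseteq V$ of terminals. For a vector $a$, write $a(S)=\sum_{i\in S}a_i$.

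*Lemma* 1. Let $a\in\mathbb Q^V$ and $c\ge0$. For $A\subseteq R$, define
$$\Phi(A)=\max\{a(S)-c\,\delta(S):S\cap R=A\}.$$
We can compute in polynomial time an affine function $m(A)=m_0+\sum_{v\in A}m_v$ such that, for every $Z\subseteq V$,
$$m(Z\cap R)-2c\,\delta(Z)\le\Phi(Z\cap R)\le m(Z\cap R).$$

*Proof.* Each value of $\Phi$, together with a maximizer, is found by one minimum cut. The function $a-c\delta$ is supermodular. Taking the union and intersection of two maximizers shows that $\Phi$ is supermodular as well.

Order the terminals as $v_1,v_2,\ldots$ and let $R_t=\{v_1,\ldots,v_t\}$. Set $m_0=\Phi(\emptyset)$ and $m_{v_t}=\Phi(R_t)-\Phi(R_{t-1})$. For $v_t\in A$, supermodularity gives $\Phi(A\cap R_t)-\Phi(A\cap R_{t-1})\le m_{v_t}$. Summing proves $\Phi(A)\le m(A)$. By construction, we also have
$$m(A)+m(R\setminus A)=\Phi(\emptyset)+\Phi(R).$$

Now let $A=Z\cap R$, and let $S_0$ and $S_1$ attain $\Phi(\emptyset)$ and $\Phi(R)$. Splice them along $Z$:
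$$S'=(S_1\cap Z)\cup(S_0\setminus Z),\qquad S''=(S_0\cap Z)\cup(S_1\setminus Z).$$
These sets meet $R$ in $A$ and $R\setminus A$, and $a(S')+a(S'')=a(S_0)+a(S_1)$. A link that does not cross $Z$ contributes equally to $\delta(S')+\delta(S'')$ and $\delta(S_0)+\delta(S_1)$. A link that crosses $Z$ contributes at most two to the former. Therefore
$$\Phi(A)+\Phi(R\setminus A)\ge m(A)+m(R\setminus A)-2c\,\delta(Z).$$
Since $\Phi(R\setminus A)\le m(R\setminus A)$, the lower bound follows. □

## A.2 Trees for cuts with few terminals

Add an auxiliary point $o\notin V$. A *tree model* is a tree $T$ with at most $2N$ nodes, together with maps $\varphi:V\to T$ and $\psi:T\to V\cup\{o\}$ such that $\psi(\varphi(v))=v$ for all $v\in R$.

Route each link $\{i,i'\}\in E_=$ along the tree path from $\varphi(i)$ to $\varphi(i')$. The *load* of a tree edge is the number of routes that use it. For a set $X$ of tree nodes, let $\mathrm{load}(X)$ be the total load of the edges leaving $X$. Every link that crosses $\varphi^{-1}(X)$ uses such an edge, so

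$$\delta(\varphi^{-1}(X))\le\mathrm{load}(X).\tag{A.1}$$

Let $\mathcal M$ be the cone of semimetrics $d$ on $V\cup\{o\}$ that satisfy

$$\sum_{v'\in B}\big(d(v,o)-d(v,v')\big)\le D\,d(v,o)\qquad\text{for all }v\in R,\ B\subseteq R.\tag{A.2}$$

Give each tree edge $\{p,q\}$ the length $d(\psi(p),\psi(q))$. Let $\mathrm{cost}_T(d)$ be the total length of all routes, and let $d(E_=)=\sum_{\{i,i'\}\in E_=}d(i,i')$.

*Lemma* 2. Given a rational $d\in\mathcal M$, we can find in deterministic polynomial time a tree model with $\mathrm{cost}_T(d)\le\beta\,d(E_=)$.

*Proof.* If $d=0$, take any tree on $V$ with identity maps. Otherwise, choose a uniformly random order of $R$. Define the *center* $c_r(i)$ of a node $i$ at radius $r$ by the first rule that applies:

1. If $d(i,o)\le7r$, the center is $o$.
2. If some terminal is within distance $r$ of $i$, the center is the first such terminal.
3. Otherwise the center is the symbol $\bot$.

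If the center is $\bot$ at some radius, it is $\bot$ at all smaller radii.

**Construction.** Independently choose $\kappa$ uniformly in $[1,2)$. Use the radii $r_l=\kappa2^l$ for integers $l_0\le l\le l_1$, where $14\cdot2^{l_0}$ is below every positive distance and $2^{l_1}$ is above every distance. Polynomially many levels suffice.

For each node, list its centers from level $l_1$ down to $l_0$, stopping before the first $\bot$. Every list starts with $o$. The nonempty prefixes of these lists form a tree. Let $\psi$ map a prefix to its last entry, and let $\varphi$ map a non-terminal to its full list. The list of a terminal $v$ reaches level $l_0$ and ends at distance zero from $v$. We attach a new leaf $\varphi(v)$ there and set $\psi(\varphi(v))=v$.

An edge between levels $l+1$ and $l$ has length at most $7r_{l+1}+7r_l=21r_l$. If $l$ is the highest level at which the centers of $i$ and $i'$ differ, their route has length at most $2\sum_{t\le l}21r_t\le84r_l$. If no level differs, the length is zero. Hence

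$$\mathrm{cost}_T(d)\le\Theta:=168\sum_{\{i,i'\}\in E_=}\sum_l2^l\,\mathbf 1[c_{r_l}(i)\ne c_{r_l}(i')].$$

**Expected cost.** Fix a link, and let $p(r)=\Pr[c_r(i)\ne c_r(i')]$. Since $r_l$ is uniform on $[2^l,2^{l+1})$, the link contributes at most $168\int_0^\infty p(r)\,dr$ to $\mathbb E\Theta$.

Put $\eta=d(i,i')$ and $\sigma=\min(d(i,o),d(i',o))$. Both centers are $o$ when $r\ge(\sigma+\eta)/7$. The radii in $[0,\eta]\cup[\sigma/7,(\sigma+\eta)/7]$ contribute at most $8\eta/7$ to the integral. It remains to consider $\eta<r<\sigma/7$, where neither center is $o$. We may assume this range is nonempty.

Let $e_v=\min(d(i,v),d(i',v))$ and $B=\{v\in R:e_v<\sigma/7\}$. For $v,v'\in B$, the triangle inequality gives $d(v,o)>6\sigma/7$ and $d(v,v')<3\sigma/7$. Each summand in (A.2) then exceeds $d(v,o)/2$, so $|B|\le2D$.

Suppose the centers differ at such a radius $r$. The first terminal $v$ with $e_v\le r$ must be within distance $r$ of exactly one end of the link. Thus $v\in B$ and $e_v\le r<e_v+\eta$. Moreover, $v$ precedes every other terminal $v'$ with $e_{v'}\le e_v$. For the $s$th member of $B$ in order of increasing $e_v$, this last event has probability at most $1/s$. Therefore
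$$\int_0^\infty p(r)\,dr\le(8/7+H_{2D})\,\eta,$$
and $\mathbb E\Theta\le\beta\,d(E_=)$.

**Derandomization.** Given $\kappa$ and a prefix of the order, we can compute the conditional expectation of $\Theta$. Consider one link and one level. Its indicator is already determined if rule 1 applies to either end, if neither end has a terminal in range, or if a terminal of the prefix is in range of either end. Otherwise its expectation is $|B_i\triangle B_{i'}|/|B_i\cup B_{i'}|$, where $B_i$ is the set of terminals in range of $i$.

As a function of $\kappa$, the expectation is piecewise constant with polynomially many rational breakpoints. Choose a rational $\kappa$ that minimizes it. Then fix the order one terminal at a time without increasing the conditional expectation.

Finally, repeatedly delete leaves outside $\varphi(V)$ and suppress degree-two nodes outside $\varphi(V)$. By the triangle inequality, no route becomes longer. At most $2N$ nodes remain. □

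*Lemma* 3. We can compute in polynomial time a list of tree models with the following property. For every $S\subseteq V$ with $|S\cap R|\le D$, some model in the list has $\mathrm{load}(\psi^{-1}(S))\le\beta\,\delta(S)$.

*Proof.* Consider the linear system
$$d\in\mathcal M,\qquad\mathrm{cost}_T(d)\ge\beta\,d(E_=)+1\quad\text{for every tree model }T.$$
Its coefficients are integers of polynomial magnitude. For any rational $d$, we can find a violated inequality in polynomial time. First check the semimetric constraints. Then check (A.2) for each $v$, taking $B$ to be the terminals with positive summands. If all these hold, apply Lemma 2.

Emptiness of a rational polyhedron, given a separation oracle and a bound on the encoding length of its inequalities, can be decided in oracle-polynomial time [19, Theorem 6.4.1]. Run this algorithm and keep the tree models returned by the oracle. The algorithm reports that the system is infeasible. The same run is valid for the subsystem of returned inequalities, so that subsystem is also infeasible.

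Let $d_S(p,q)$ be 1 if exactly one of $p,q$ lies in $S$, and 0 otherwise. For $v\notin S$, the left side of (A.2) is at most zero. For $v\in S$, it equals $|B\cap S|\le D$. Hence $d_S\in\mathcal M$, so it violates the inequality of a model that we kept. For this model,
$$\mathrm{load}(\psi^{-1}(S))=\mathrm{cost}_T(d_S)<\beta\,\delta(S)+1.$$
Both sides are integers, which proves the claim. □

## A.3 The adversary and the learner

*Lemma* 4. Given $a\in\mathbb Q^V$, $\tau\in\mathbb Z_{\ge0}^V$ and $u\ge0$, we can find in polynomial time a set $S$ with $\tau(S)\le D$ and
$$a(S)-\frac u{\alpha_D}\delta(S)\ \ge\ \max_{\tau(S^*)\le D}\big(a(S^*)-u\,\delta(S^*)\big).$$

*Proof.* Let $R=\{i:\tau_i\ge1\}$ and $c=u/\alpha_D$, so that $u=c+2\beta c$. Compute $m$ from Lemma 1 and the list from Lemma 3.

For a set $X$ of nodes of a tree model, put $A(X)=R\cap\varphi^{-1}(X)$. Maximize
$$m(A(X))-2c\,\mathrm{load}(X)\qquad\text{subject to}\qquad\tau(A(X))\le D$$
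over all listed models and all $X$. This can be done exactly by dynamic programming. For each rooted subtree, store the best value for each amount of budget used and each choice of whether its root lies in $X$. Merging children one at a time takes $O(ND^2)$ arithmetic operations per tree.

Let $X$ be optimal, and return a set $S$ that attains $\Phi(A(X))$. Then $\tau(S)=\tau(A(X))\le D$.

Let $S^*$ be feasible. It contains at most $D$ terminals, so in some listed model the set $X^*=\psi^{-1}(S^*)$ has load at most $\beta\delta(S^*)$. Also $A(X^*)=S^*\cap R$, so $X^*$ is feasible. We obtain

$$\begin{aligned}a(S)-c\,\delta(S)&\ge m(A(X))-2c\,\mathrm{load}(X)&&\text{by Lemma 1 and (A.1)}\\&\ge m(S^*\cap R)-2\beta c\,\delta(S^*)&&\text{by optimality of }X\\&\ge a(S^*)-c\,\delta(S^*)-2\beta c\,\delta(S^*)&&\text{since }m\ge\Phi.\end{aligned}$$

The last line equals $a(S^*)-u\,\delta(S^*)$. □

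*Proof of Theorem* 1(a). For a node $i$, let $k=\hat y_i$ and let $k'$ be the other class. Write $\deg_=$ and $\deg_\times$ for degrees in $E_=$ and $E_\times$. Define

$$b_i=1+\sum_j(w_j^{k'}-w_j^k)\hat x_{ij}+\tfrac12(w_e^{k'}-w_e^k)\deg_=(i)+w_e^{k'}\deg_\times(i),$$

$$g_{ij}=(w_j^{k'}-w_j^k)(1-2\hat x_{ij}),\qquad\Psi_\alpha(\mathbf w;S,P)=b(S)+\sum_{(i,j)\in P,\ i\in S}g_{ij}-\frac u\alpha\delta(S).$$

A link inside class $k$ contributes $-w_e^k$ to $\ell$ if one end is mislabeled, and $w_e^{k'}-w_e^k$ if both are. A link of $E_\times$ contributes $w_e^{k'}$ if only its end of class $k$ is mislabeled, and zero if both are. Consequently,

$$\ell_\alpha(\mathbf w;S,P)=\Psi_\alpha(\mathbf w;S,P)-2u\,e_\times(S),\tag{A.3}$$

where $e_\times(S)$ counts the links of $E_\times$ with both ends in $S$.

Let $\Psi_\alpha(\mathbf w)=\max_{S,P}\Psi_\alpha(\mathbf w;S,P)$. By (A.3), $F\le\Psi_1$ and $\Psi_\alpha\le F_\alpha+2u|E_\times|$. Next, split $S$ by true class into $S^1$ and $S^2$. No link of $E_=$ joins the classes, and $e_\times(S^1)=e_\times(S^2)=0$. Therefore

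$$\Psi_\alpha(\mathbf w;S,P)=\ell_\alpha(\mathbf w;S^1,P)+\ell_\alpha(\mathbf w;S^2,P).\tag{A.4}$$

It follows that $\Psi_\alpha\le2F_\alpha$, and so $\Psi_{\alpha_D}\le G$.

Sort the pairs with $g_{ij}>0$ by decreasing gain, breaking ties arbitrarily. For each prefix length $q\ge0$, let $\tau_i^q$ be the number of pairs at node $i$ among the first $q$. Let $a_i^q$ be $b_i$ plus the gains of these pairs. Whenever $\tau^q(S)\le D$, the pairs of the prefix that lie at nodes of $S$ form a legal attack $P$, and
$$\Psi_\alpha(\mathbf w;S,P)=a^q(S)-(u/\alpha)\,\delta(S).$$

For a fixed $S$, an optimal attack takes the first $D$ listed pairs at nodes of $S$, or all of them if there are fewer. This attack comes from some prefix. Hence
$$\Psi_1(\mathbf w)=\max_q\ \max_{\tau^q(S)\le D}\big(a^q(S)-u\,\delta(S)\big).$$

Apply Lemma 4 to each of the at most $NM+1$ prefixes. Keep the pair $(S,P)$ with the largest value $U=\Psi_{\alpha_D}(\mathbf w;S,P)$. Then
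$$F(\mathbf w)\le\Psi_1(\mathbf w)\le U\le\Psi_{\alpha_D}(\mathbf w)\le G(\mathbf w).$$
By (A.4), one of $(S^1,P)$ and $(S^2,P)$ has $\ell_{\alpha_D}\ge U/2$. □

*Proof of Theorem* 1(b). Let $\tilde J(\mathbf z)=\frac12\|\mathbf z\|^2+C\Psi_{\alpha_D}(\mathbf z)$, with minimum $\tilde J^*$ over $\mathbf z\ge0$ attained at $\mathbf z^*$. Since $\Psi_{\alpha_D}\le G$, it suffices to certify a value of at most $\tilde J^*+\varepsilon$.

The function $\Psi_{\alpha_D}$ is a maximum of affine functions with polynomially bounded coefficients. It is nonnegative and equals $N$ at the origin. Thus the convex set
$$\mathcal K=\{\mathbf z\ge0:\tilde J(\mathbf z)\le\tilde J^*+\varepsilon\}$$
lies in the ball of radius $\sqrt{2CN+2}$. A Lipschitz bound for $\tilde J$ near this ball shows that $\mathcal K$ contains a cube $\mathbf z^*+[0,\zeta]^{2M+2}$, where $\log(1/\zeta)$ is bounded by a fixed polynomial in the input size and $\log(1/\varepsilon)$.

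Run the central-cut ellipsoid method [19, Chapter 3], starting from this ball, for the polynomial number of steps needed to bring the volume below that of the cube. If the center $\mathbf w$ has a negative coordinate, cut on that coordinate. Otherwise, obtain $(U,S,P)$ from part (a) and define
$$f(\mathbf z)=\tfrac12\|\mathbf z\|^2+C\Psi_{\alpha_D}(\mathbf z;S,P).$$
Record the candidate $(\mathbf w,\xi=U)$, which has $\xi\ge F(\mathbf w)$ and value $f(\mathbf w)$. Then cut with $\nabla f(\mathbf w)$, or stop if this gradient is zero.

The function $f$ is convex and $f\le\tilde J$. If $f(\mathbf w)>\tilde J^*+\varepsilon$, then every $\mathbf z\in\mathcal K$ satisfies
$$\nabla f(\mathbf w)\cdot(\mathbf z-\mathbf w)\le f(\mathbf z)-f(\mathbf w)<0.$$
So if all recorded values exceeded $\tilde J^*+\varepsilon$, no gradient would vanish and every cut would preserve $\mathcal K$. This contradicts the final volume. The best recorded candidate therefore has the required value. □

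## A.4 Counterexample and lower bounds

Call an instance *mirrored* if $M=2$, nodes of class 1 have attributes $(1,0)$, nodes of class 2 have attributes $(0,1)$, and some graph automorphism exchanges the classes.

On such an instance, $F_\alpha$, $L$ and the norm are convex and unchanged by exchanging both the classes and the attributes. Averaging $\mathbf w$ with its image under this exchange increases none of them. The average is *symmetric*:
$$w_1^1=w_2^2,\qquad w_1^2=w_2^1,\qquad w_e^1=w_e^2=u.$$
Put $t=w_1^1-w_1^2$. Then $\frac12\|\mathbf w\|^2\ge t^2+u^2$, with equality when $w_1^2=0$. Whenever we specify weights by $(t,u)$, we take $w_1^2=0$.

If $t<0$, mislabeling all nodes shows that $F>N$. If $t\ge0$, each flip at a mislabeled node gains $t$, so

$$F_\alpha=\max_S\Big((1-t)|S|+t\min(D,2|S|)-\frac u\alpha\delta(S)+u\,\chi(S)\Big),\tag{A.5}$$

where $\chi(S)$ counts the links of $E_\times$ with exactly one end in $S$. The expression is subadditive over the components of $(V,E_=)$. To prove $F_\alpha=0$, it is therefore enough to check sets inside one component.

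*Proof of Proposition* 1. Take the mirrored instance formed by two disjoint cliques of size $n=N/2$, one for each class, with $D=n/2$. At $(t,u)=(2,4/n)$, a set of $s$ nodes in one clique has value
$$\min(3s,n-s)-4s(n-s)/n.$$
This is at most zero: use the first term of the minimum for $s\le n/4$, and the second otherwise. Hence $F=0$ and $J=4+16/n^2\le5$.

The CACC objective is strictly convex, so its minimizer $\mathbf w$ is symmetric. Let $\mathbf w^\circ$ be $\mathbf w$ with its link weights set to zero. The link part of the linear program is $u\sum_E(\sum_ky_{ii'}^k-1)\le0$, so $L(\mathbf w)\le L(\mathbf w^\circ)$.

Conversely, take an optimal solution for $\mathbf w^\circ$ and average its variables $x_{ij},y_i^k,z_{ij}^k$ within each clique. Then set $y_{ii'}^k=y_i^k$. This is feasible, preserves the value, and makes the link part zero. Thus $L(\mathbf w)=L(\mathbf w^\circ)$, and the regularizer forces $u=0$. If $t\ge0$, taking $|S|=n/4$ in (A.5) gives $F\ge n/4=N/8$. If $t<0$, we already have $F>N$. □

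*Proof of Theorem* 2(a) *and* (b). We first reduce both cut problems to edge expansion in simple graphs.

**Preparing the graph.** On $n_0$ vertices, $n_0$ times the uniform sparsest cut value is within a factor two of the edge expansion. We may assume that the edges of positive capacity connect the graph. Let $\Lambda$ be the largest number such that the edges of capacity at least $\Lambda$ connect it. Every cut has capacity at least $\Lambda$, and some cut has capacity at most $n_0^2\Lambda$.

Capping capacities at $n_0^3\Lambda$ therefore leaves the expansion unchanged. Rounding them up to multiples of $\Lambda/n_0^2$ at most doubles each cut. For both (H1) and (H2), we may thus start from a connected multigraph with $n_0$ vertices, polynomially many edges $m_1$, and expansion $\iota_0$.

Replace each vertex by a clique of size $Q\ge\max(4,n_0m_1)$, and replace the edges by distinct links between the corresponding cliques. A set of at most half the nodes that splits a clique has expansion at least $2(Q-1)/(n_0Q)\ge1/n_0\ge\iota_0/Q$. The resulting simple graph $\Gamma$, on $n=n_0Q$ nodes, therefore has expansion
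$$\iota=\iota_0/Q\in[2/n,1].$$

**The basic instance.** Take the mirrored instance with one copy of $\Gamma$ for each class and $D=n-1$. At $t=n$, the first two terms of (A.5) for a set of size $s$ equal

$$\min\big((n+1)s,\ (n-1)(n-s)\big).\tag{A.6}$$

For $s\le n$, this is at most $(n+1)\min(s,n-s)$. Hence

$$t=n\ \text{ and }\ u\ge\alpha(n+1)/\iota\quad\Longrightarrow\quad F_\alpha=0.\tag{A.7}$$

Conversely, suppose symmetric weights have $F\le1$. Then $t\ge0$, and taking $S$ to be a whole copy gives $n-t\le1$. A set of size $1\le s\le n/2$ that attains $\iota$ gives $s+t\min(s,n-1-s)-u\iota s\le1$. Since $n-1-s\ge s(1-2/n)$, we conclude that

$$F\le1\quad\Longrightarrow\quad t\ge n-1\ \text{ and }\ u\iota\ge t(1-2/n).\tag{A.8}$$

**Minimizing $J$.** By (A.7), $\min J\le n^2+(n+1)^2/\iota^2\le n^4$. Set $C=\rho n^4$, and suppose we are given weights with $J\le\rho\min J$. After averaging, they are symmetric and have $F\le1$. From (A.8) and $u^2\le J$,
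$$n-3\le u\iota\le(n+1)\sqrt{\rho(1+\iota^2)}.$$
For constant $\rho$, the returned coupling determines $\iota$ within a constant factor. This proves the first claim of (b).

For $\rho=1$, it determines $\iota_0$ within a factor $1+O(1/Q+m_1^2/Q^2)$. The number $\iota_0$ is at most $m_1$ and has denominator at most $n_0$. A sufficiently large polynomial $Q$ therefore determines it exactly, and (a) follows from (H1).

**Evaluators and learners.** Since $F_\alpha$ is nondecreasing in $\alpha$, we may take $\alpha$ to be an integer. For an integer $1\le q\le n$, add to the basic instance two cliques of size $n'=n+2\alpha q$, one for each class, joined by a single link. The instance remains mirrored. Put $u_0=\alpha(n+1)q$.

Suppose $\iota\ge1/q$. We claim that $F_\alpha=0$ at $(t,u)=(n,u_0)$. Sets inside a copy of $\Gamma$ are handled as in (A.7). By (A.6), a whole new clique has value $-2\alpha q(n-1)+u_0\le0$. For a nonempty proper subset of a new clique, of size $s$, let $\mu=\min(s,n'-s)\ge1$. Its value is at most
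$$(n+1)\big(\mu+\alpha q-q\mu n'/2\big)\le0,$$
because $n'/2\ge1+\alpha$. This proves the claim.

Now suppose that some weights have $F\le1$, and average them. Implication (A.8) still holds. Taking $S$ to be a whole new clique gives $u\le t(2\alpha q+1)$. Together these yield $\iota\ge1/(6\alpha q)$.

Run the evaluator at $(n,u_0)$ and accept if $U\le1$. Alternatively, run the learner with $C=2^N(n^2+u_0^2)+1$ and accept if $\xi\le1$. Either test accepts when $\iota\ge1/q$ and rejects when $\iota<1/(6\alpha q)$. The smallest accepted $q$ determines $\iota$ within a factor $12\alpha$. □

*Proof of Theorem* 2(c). Choose $\gamma$ so that $1/\gamma$ is an integer and $\rho(1+2\gamma)<2-\gamma$. Take an instance of (H3). Give $A$ class 1 and $B$ class 2. Then $E_==\emptyset$, so $F_\alpha=F$ for every $\alpha$. Set
$$D=\lceil\theta|A|\rceil,\qquad w_e^1=w_e^2=u=D/\gamma,\qquad W=|B|/\gamma,\qquad Y=WD=u|B|.$$

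Create one special attribute with weights $(w^1,w^2)=(0,W)$, absent at every node. Create $1+uN$ attributes of type 1, with weights $(1,0)$, and equally many of type 2, with weights $(0,1)$. Each $i\in A$ has $1+u\deg(i)$ attributes of type 1 present. Each $i\in B$ has $1+u\deg(i)$ attributes of type 2 and $u$ attributes of type 1 present. The construction has polynomial size.

Now $b_i=0$ on $A$ and $b_i=u$ on $B$. Flipping the special attribute at a mislabeled node of $A$ gains $W$. Every other flip gains at most 1.

In the *yes* case, let $S$ consist of $D$ nodes of the promised set and all their non-neighbors in $B$. Flip the special attribute at those $D$ nodes. By (A.3), $F\ge(2-\gamma)Y$.

In the *no* case, consider any $S$. Let $\nu$ be the number of nodes of $B$ with no neighbor in $S\cap A$. Every other node of $S\cap B$ gains $u$ and loses at least $2u$ in (A.3). Hence
$$\ell\le u\nu+W\min(D,|S\cap A|)+D.$$
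Each of the first two terms is at most $Y$, and $D\le\gamma Y$. If $|S\cap A|\ge\gamma\theta|A|$, the first term is at most $\gamma Y$. Otherwise the second term is at most $\gamma Y$. Thus $F\le(1+2\gamma)Y$, and an $(\alpha,\rho)$-evaluator would distinguish the two cases. □

# Bibliography

[1] B. Taskar, V. Chatalbashev, and D. Koller. Learning associative Markov networks. In *ICML*, 2004.

[2] M. A. Torkamani. *Convex Adversarial Collective Classification*. Directed research project report, University of Oregon, 2013.

[3] M. A. Torkamani and D. Lowd. Convex adversarial collective classification. In *ICML*, pages 642–650, 2013.

[4] A. Globerson and S. Roweis. Nightmare at test time: robust learning by feature deletion. In *ICML*, 2006.

[5] K. Zhou and Y. Vorobeychik. Robust collective classification against structural attacks. In *UAI*, pages 250–259, 2020.

[6] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

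[7] M. K. Hasan and K.-Y. Chwa. Approximation algorithms for the weighted $t$-uniform sparsest cut and some other graph partitioning problems. *Journal of Computer and System Sciences*, 2016.

[8] A. Anand, E. Lee, J. Li, and T. Saranurak. Approximating small sparse cuts. In *STOC*, 2024. arXiv:2403.08983.

[9] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *STOC*, 2003.

[11] M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, and K. Talwar. Vertex sparsifiers: new results from old techniques. *SIAM Journal on Computing*, 2014.

[12] G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM Journal on Computing*, 1999.

[13] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. In *FOCS*, 2011.

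[14] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[15] Y. Bilu and N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, 2012.

[16] V. Kaibel. On the expansion of graphs of 0/1-polytopes. In *The Sharpest Cut*. SIAM, 2004.

[17] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, September 2026.

[18] S. Khot and R. Saket. Hardness of bipartite expansion. In *ESA*, pages 55:1–55:17, 2016.

[19] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
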